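# Stability of Rank-Two Updates with Sampled Curvature: A Separation of BFGS from DFP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a quasi-Newton update takes its curvature information from a sample of fixed size, the errors in the secant equation never die out. We analyze the unmodified BFGS and DFP updates in this situation for Gaussian linear regression in $N\ge2$ variables, each Hessian being estimated from $b$ fresh samples. Along independent, identically distributed steps that span the space, each update is stable if and only if $b\ge N$. Along the steps that the method itself generates from single-sample gradients, the two updates separate. BFGS is stable for every $b\ge1$, and with step lengths $\eta/(k+1)$ its iterates converge almost surely when $b\ge3$. For DFP, with $N\ge3$ and any $b\ge25\sqrt N$, the step directions almost surely approach a plane and the iterates fail to converge to the solution. The convergence of BFGS extends to smooth strongly convex functions under moment bounds, provided the gradient noise is nondegenerate and the Hessian noise is below a fixed positive level.

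**Key words:** quasi-Newton algorithms, matrix updates, stochastic optimization, Wishart distribution

## 1. Introduction

This paper concerns the BFGS and DFP updates when the errors in their data persist. Our aim is to decide when the matrices stay under control, and to locate the source of the difference between the two formulas.

Given a positive definite Hessian approximation $B$ and a pair $(s,y)$, the updates are

$$B_+^{\rm BFGS}=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty},\qquad B_+^{\rm DFP}=\Big(I-\frac{ys^T}{s^Ty}\Big)B\Big(I-\frac{sy^T}{s^Ty}\Big)+\frac{yy^T}{s^Ty}. \tag{1.1}$$

Their convex combinations form the restricted Broyden class. We take $y_k=W_ks_k$, where $W_k$ is a sampled Hessian. In a stochastic quasi-Newton method the steps are

$$s_k=x_{k+1}-x_k=-\eta_kB_k^{-1}g_k, \tag{1.2}$$

where $g_k$ is a sampled gradient.

Boggs and Tolle [1] studied (1.1) with the steps prescribed independently of the matrices, and with secant errors that vanish R-linearly. They obtained the same convergence properties for BFGS and DFP. They observed that this leaves the practical superiority of BFGS unexplained, and that their analysis omits the feedback from the matrices to the steps. We show that with persistent errors this feedback is decisive. For the Gaussian model of Section 2 the results are as follows.

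| Steps | BFGS | DFP |
|---|---|---|
| i.i.d., spanning, independent of the $W_k$ | stable if and only if $b\ge N$ | stable if and only if $b\ge N$ |
| given by (1.2) | stable for all $b\ge1$; $x_k\to x^*$ a.s. for $b\ge3$ | for $N\ge3$ and all $b\ge25\sqrt N$: unstable, and $x_k\not\to x^*$ a.s. |

Thus feedback stabilizes BFGS even when every sampled Hessian has rank one, and destabilizes DFP however large the fixed sample is.

Convergence of the matrices under vanishing errors was also studied by Ge and Powell [2] and by Conn, Gould, and Toint [3]. Gower and Richtárik [4] treated random steps with exact data. The idea that BFGS corrects large eigenvalues much better than DFP is due to Powell [5] and Byrd, Nocedal, and Yuan [6]. It underlies the potential function of Byrd and Nocedal [7], which we use in Section 6, and the explicit rates of Rodomanov and Nesterov [8]. Nonconvergence of DFP in a deterministic setting is the subject of the recent paper [9].

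Online BFGS was introduced by Schraudolph, Yu, and Günter [10], and a separate Hessian sample is used by Byrd, Hansen, Nocedal, and Singer [11]. The convergence theorems known to us for fixed sample sizes either assume bounds on the matrices [12] or enforce them. This is done by regularization [13], by damping [14], or by limited memory together with uniformly positive definite samples [11, 15]. For bounded gradient errors, Xie, Byrd, and Nocedal [16] lengthen the differencing interval and obtain convergence to a neighborhood. None of these devices is used here.

Section 2 formulates the problem and Section 3 collects preliminary results. Independent steps are treated in Section 4. Section 5 analyzes BFGS with feedback, and Section 6 extends its convergence beyond the Gaussian model. The failure of DFP is proved in Section 7, and Section 8 contains final comments. Two estimates are proved in the Appendix.

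## 2. Problem formulation

Throughout, $N\ge2$, the point $x_0$ and the symmetric positive definite matrix $B_0$ are arbitrary, and $\eta_k=\eta/(k+1)$ with $\eta>0$. We write $H_k=B_k^{-1}$.

**Definition 2.1:** The sequence $\{B_k\}$ is *stable* if both $\|B_k\|$ and $\|H_k\|$ are bounded in probability.

Except in Proposition 5.1 and Section 6, we work in the following *Gaussian model*. Let $a$ be a centered normal vector with positive definite covariance $F$. Let $r=a^Tx^*+\varepsilon$, where $\varepsilon$ is an independent centered normal variable of positive variance. The function $f(x)=\frac12E(a^Tx-r)^2$ has minimizer $x^*$ and Hessian $F$. At iteration $k$ we draw $b+1$ fresh independent samples and set

$$g_k=a_k(a_k^Tx_k-r_k),\qquad W_k=\frac1b\sum_{i=1}^b a_{k,i}a_{k,i}^T .$$

The updates are invariant under linear changes of variable and are homogeneous in $(B,y)$. In the proofs for this model we therefore take $F=I$ and multiply $B_k$ and $W_k$ by $b$. Then $W_k$ has the Wishart law $\mathcal W(N,b)$, the law of $X^TX$ for a $b\times N$ standard normal matrix $X$. Under (1.2) the error $e_k=x_k-x^*$ satisfies

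$$e_{k+1}=e_k-\alpha_kH_ka_k(a_k^Te_k-\varepsilon_k),\qquad \alpha_k=b\eta_k . \tag{2.1}$$

The updates depend only on the line spanned by the step, so from now on $s$ denotes a *unit* vector on that line. Dropping the index $k$, put

$$q=s^TBs,\qquad \chi=(s^TWs)^{1/2},\qquad z=Ws/\chi,\qquad V=I-sz^T/\chi .$$

Then $\chi^2\le|z|^2\le\|W\|$ and $Vs=0$. With $C=B-Bss^TB/q$, the standard formulas for BFGS read

$$B_+=C+zz^T,\qquad H_+=VHV^T+ss^T/\chi^2,\qquad \det B_+=(\chi^2/q)\det B, \tag{2.2}$$

and those for DFP read

$$B_+=V^TBV+zz^T,\qquad H_+=H-\frac{Hzz^TH}{z^THz}+\frac{ss^T}{\chi^2}. \tag{2.3}$$

In both cases $B_+s=\chi z$, so the least eigenvalue of $B_+$ is at most $\chi^2$.

Under (1.2), let $d$ be a unit vector along $g$. Then

$$s=\frac{Hd}{|Hd|},\qquad q\le|Bs|=\frac1{|Hd|},\qquad C=B-\tau dd^T\quad\text{with}\quad \tau=\frac1{d^THd}. \tag{2.4}$$

In the Gaussian model $g_k$ is almost surely a nonzero multiple of $a_k$. We may thus take $d_k=a_k/|a_k|$, which is uniform on the sphere. Consequently $\{B_k\}$ is a Markov chain that does not depend on $x_0$, $\eta$, or the $\varepsilon_k$. Its transition law commutes with orthogonal conjugation, so its eigenvalues also form a Markov chain.

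## 3. Notation and preliminary results

The Euclidean, operator, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$. The eigenvalues of $B$ are $\lambda_1\le\dots\le\lambda_N$, with orthonormal eigenvectors $u_i$, chosen uniformly at random when there is a choice. Those of $B_+$ are $\lambda_i^+$. The history before iteration $k$ is $\mathcal F_k$. The letter $c$ denotes positive constants independent of $k$.

The first proposition is a form of the classical Bartlett decomposition [17].

**Proposition 3.1:** Let $W\sim\mathcal W(N,b)$ and let $s$ be a fixed unit vector. Then $z=\chi s+\xi$, where $\chi^2$ is chi-square with $b$ degrees of freedom and $\xi$ is standard normal in $s^\perp$. Moreover $\chi$, $\xi$, and $W-zz^T$ are independent.

**Proof:** Write $W=X^TX$, $w=Xs/|Xs|$, and $X'=X(I-ss^T)$. The matrix $X'$ is independent of $Xs$. We have $\chi=|Xs|$, $\xi=X'^Tw$, and $W-zz^T=X'^T(I-ww^T)X'$. Given $Xs$, the last two are independent, with laws that do not depend on $Xs$. •

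**Proposition 3.2:** For fixed $(s,y)$, both updates preserve the order $\preceq$ on positive semidefinite matrices with $q>0$, and $B_+^{\rm BFGS}\preceq B_+^{\rm DFP}$.

**Proof:** We have $x^TCx=\min_t(x-ts)^TB(x-ts)$, and $Vx$ has the form $x-ts$. •

We also use four published results.

**(R1)** [18] Suppose nonnegative adapted variables satisfy $E[X_{k+1}\mid\mathcal F_k]\le(1+A_k)X_k-P_k+R_k$, with $\sum(A_k+R_k)<\infty$ a.s. Then a.s. $X_k$ converges and $\sum P_k<\infty$.

**(R2)** [19] Let $A_k$ be i.i.d. matrices with $E\log^+\|A_0\|<\infty$. The a.s. constant limit of $k^{-1}\log\|A_0\cdots A_{k-1}\|$ is their Lyapunov exponent. If the product tends to zero a.s., the exponent is negative.

**(R3)** [20, Theorem 12.1.2] If a Feller chain $X_k$ on an open subset of a Euclidean space has no stationary law, then $K^{-1}\sum_{k<K}P(X_k\in\mathcal C)\to0$ for every compact set $\mathcal C$.

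**(R4)** [21] Suppose a chain on such a set has transition densities, is Lebesgue irreducible and aperiodic, and has a stationary law $\pi$. Then from every starting point it converges to $\pi$ in total variation, and the strong law holds for $\pi$-integrable functions.

## 4. Stability along independent steps

Here, as in [1], the steps are supplied from outside.

**Proposition 4.1:** Let $s$ be fixed, and let $B$ and $W$ be independent with law $\mathcal W(N,b)$. Then $B_+^{\rm BFGS}$ has the same law.

**Proof:** Decompose $B$ as in Proposition 3.1. The update replaces one of the two independent summands by an independent copy. •

**Theorem 4.2:** In the Gaussian model, let the steps be i.i.d. and independent of the $W_k$, with a law not carried by a proper subspace.

(i) If $b\ge N$, the BFGS matrices converge in law to $W_0$, and the DFP matrices also converge in law. Every sequence of restricted Broyden updates is stable.

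(ii) If $b<N$, then $\|H_k\|\to\infty$ in probability for BFGS, and $\|B_k\|\to\infty$ in probability for DFP.

**Proof:** Put $\Pi_k=V_0\cdots V_{k-1}$ and $\Pi_k'=V_0^T\cdots V_{k-1}^T$. Since $\Pi_k'$ has the law of $\Pi_k^T$, the two products have the same Lyapunov exponent $\gamma$. Reverse the order of the first $k$ data in (2.2) and (2.3). This shows that $H_k^{\rm BFGS}$ and $B_k^{\rm DFP}$ have, respectively, the laws of

$$\Pi_kH_0\Pi_k^T+\sum_{j<k}\chi_j^{-2}\Pi_js_js_j^T\Pi_j^T,\qquad \Pi_k'B_0\Pi_k'^T+\sum_{j<k}\Pi_j'z_jz_j^T\Pi_j'^T. \tag{4.1}$$

If $\gamma<0$, both expressions converge a.s. to limits that do not involve $B_0$.

Suppose $\gamma\ge0$. The event $\{\Pi_k\to0\}$ contains its shift, so by ergodicity its probability is zero or one. By (R2) it is zero, and the same holds for $\Pi_k'$. The matrices $E\,ss^T$ and $E\,zz^T$ are positive definite and fourth moments are finite. Hence there is $\kappa>0$ such that, for every unit vector $u$,

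$$P\big((u^Ts)^2\ge\kappa\big)\ge\kappa,\qquad P\big((u^Tz)^2\ge\kappa\big)\ge\kappa. \tag{4.2}$$

By the conditional Borel–Cantelli lemma, the terms of the sums in (4.1) a.s. do not tend to zero. Both sums therefore tend to infinity in norm. It remains to find the sign of $\gamma$.

Let $b\ge N$, and start BFGS from an independent Wishart matrix. By Proposition 4.1, $H_k$ has the law of $W_0^{-1}$ for all $k$. Hence $\gamma<0$, and this is the limit law from every start. By Proposition 3.2 and induction, any restricted sequence lies between the BFGS and DFP sequences. This proves (i).

Let $b<N$, and suppose $\gamma<0$. Run BFGS with the same data from an independent Wishart matrix $\tilde B_0$ and from $B_0=\tilde B_0+I$. Then $B_j\succeq\tilde B_j$, and $s_j^T\tilde B_js_j$ has the law of $\chi_j^2$. By (2.2),

$$E\log\det H_k-E\log\det H_0=\sum_{j<k}E\log\frac{s_j^TB_js_j}{s_j^T\tilde B_js_j}. \tag{4.3}$$

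Since $\tilde B_j$ is singular, $\|B_j-\tilde B_j\|\ge1/\|H_j\|$. Both $H_j$ and $\tilde B_j$ are bounded in probability. By (4.2), each term on the right is therefore at least some $c>0$.

On the other hand, $1+\|H_+\|\le(1+\|H\|)(1+\|V\|^2+\chi^{-2})$. Thus the variables $k^{-1}\log(1+\|H_k\|)$ are uniformly integrable. They tend to zero in probability, so the left side of (4.3) is at most $o(k)$. This contradiction proves (ii). •

In case (i), BFGS gains nothing from having seen many samples: its limit is distributed exactly as a single sampled Hessian.

## 5. Stability and convergence of BFGS with feedback

From now on the steps satisfy (1.2). We first bound $H_k$, and for this the Gaussian model is not needed.

**Definition 5.1:** The gradient noise is *nondegenerate* if there is a function $\omega$ with $\omega(0+)=0$ such that $P(|u^Tg_k|\le\delta|g_k|\mid\mathcal F_k)\le\omega(\delta)$ for all $k$, all $\delta>0$, and all unit vectors $u$.

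**Proposition 5.1:** Let the gradient noise be nondegenerate. Suppose that for some $p>0$ and some constant $m$,

$$E\big[\big((1+|z_k|^2)/\chi_k^2\big)^p\bigm|\mathcal F_k,g_k\big]\le m\quad\text{for all }k .$$

Then the BFGS matrices satisfy $\sup_kE\|H_k\|^p<\infty$. In the Gaussian model this holds for every $0<p<b/2$.

**Proof:** Let $D=\det(I+H)=\det(I+B)/\det B$. The rank-one determinant formula gives

$$\det(I+B_+)\le(1+|z|^2)\det(I+C),\qquad \frac{\det(I+C)}{\det(I+B)}=\frac{s^T(I+H)^{-1}s}{q}.$$

Now $s^T(I+H)^{-1}s\le\min(1,q)$. By (2.2) and (2.4),

$$D_+\le D\,\frac{1+|z|^2}{\chi^2}\,\min\Big(1,\frac1{\|H\|\,|u_1^Td|}\Big).$$

By nondegeneracy there is $R$ such that the conditional $p$-th moment of the minimum is at most $1/(2m)$ when $\|H\|\ge R$. Therefore $ED_{k+1}^p\le\frac12ED_k^p+m(1+R)^{Np}$, and $\|H_k\|\le D_k$. The last assertion follows from Proposition 3.1. •

We return to the Gaussian model. The bound on $B_k$ is harder, because it depends on a balance between the terms $\tau dd^T$ and $zz^T$. For nonnegative variables write

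$$\langle X\rangle=\limsup_{K\to\infty}\frac1K\sum_{k<K}EX_k .$$

The following estimate is proved in the Appendix.

**Proposition 5.2:** $\langle\tau\,1_{\tau>R}\rangle\to0$ as $R\to\infty$.

**Proposition 5.3:** For every $b\ge1$ the BFGS chain has a stationary law on the positive definite matrices.

**Proof:** Suppose not. The chain is Feller, so (R3) and Proposition 5.1 give $\langle1_{\operatorname{tr}B\le R}\rangle=0$ for every $R$. Let

$$B^\circ=B-\frac{\operatorname{tr}B}{N}I,\qquad \Psi(B)=\|B^\circ\|_F .$$

We have $\Psi(B)\ge\operatorname{tr}B/N-\lambda_1$, $\lambda_1^+\le\chi^2$, and $\Psi(C)\ge\Psi(B_+)-|z|^2$. Hence, for every $R$,

$$\langle1_{\Psi(B)\le R}\rangle=\langle1_{\Psi(C)\le R}\rangle=\langle1_{\lambda_N<2\lambda_1}\rangle=0. \tag{5.1}$$

For symmetric $A$, a unit vector $u$, and real $t$,

$$\Psi(A+tuu^T)\le\Psi(A)+t\,\frac{u^TA^\circ u}{\Psi(A)}+\min\Big(2|t|,\frac{t^2}{2\Psi(A)}\Big),$$

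where the linear term is read as zero if $\Psi(A)=0$. Apply this to the passages $B\to C$ and $C\to B_+$. By (5.1) and Proposition 5.2, the average $\langle\cdot\rangle$ of each remainder is zero.

The linear term for $C\to B_+$ has nonpositive mean. Indeed, $Cs=0$ and $E[zz^T\mid B,d]=I+(b-1)ss^T$, so

$$E[z^TC^\circ z\mid B,d]=-(b-1)\operatorname{tr}C/N .$$

For $B\to C$, fix $B$, use coordinates in its eigenbasis, and put $t_i=E\,\tau d_i^2$. Then

$$E\,\tau\,d^TB^\circ d=\frac1N\sum_{i<l}(\lambda_l-\lambda_i)(t_l-t_i).$$

Let $\tau^*$ be the value of $\tau$ after $d_i$ and $d_l$ are interchanged. By symmetry,

$$t_l-t_i=\tfrac12(\lambda_i^{-1}-\lambda_l^{-1})\,E\big[\tau\tau^*(d_l^2-d_i^2)^2\big]\ge0 .$$

Keep only the term $(i,l)=(1,N)$, and use $\tau,\tau^*\ge\lambda_1$ and $\Psi(B)\le\sqrt N(\lambda_N-\lambda_1)$. The linear term then has conditional mean at most $-c\lambda_11_{\lambda_N\ge2\lambda_1}$.

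By Proposition 5.1 and (5.1), the time averages of the expectation of this quantity are eventually below a negative constant. Thus $E\Psi(B_k)\to-\infty$, which is impossible. •

Say that one random matrix *dominates* another if they can be coupled so that each ordered eigenvalue of the first is at least the corresponding eigenvalue of the second.

**Theorem 5.4:** In the Gaussian model with steps (1.2), the BFGS matrices are stable for every $b\ge1$. The eigenvalues of $bF^{-1}B_k$ converge in total variation to a law $\pi$ that depends only on $N$ and $b$. A matrix with these limiting eigenvalues dominates $\mathcal W(N,N+b-1)$.

**Proof:** Each of the two rank-one modifications a.s. lowers the multiplicity of every multiple eigenvalue, and creates only simple ones. We may therefore work on the set $0<\lambda_1<\dots<\lambda_N$.

The nonzero eigenvalues $\mu_1<\dots<\mu_{N-1}$ of $C$, and then the eigenvalues of $B_+$, are the roots $x$ of

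$$\sum_{i=1}^N\frac{d_i^2/\lambda_i}{\lambda_i-x}=0,\qquad 1-\frac{\chi^2}{x}+\sum_{i=1}^{N-1}\frac{\xi_i^2}{\mu_i-x}=0 .$$

By partial fractions, the weights correspond diffeomorphically to strictly interlacing roots. (In the first equation the weights are normalized to have sum one.) The weights have positive densities. So the eigenvalue chain has a transition density, which is positive wherever

$$\max(\lambda_i,\lambda_i^+)<\min(\lambda_{i+1},\lambda_{i+1}^+)\quad\text{for all }i<N .$$

This is an open neighborhood of the diagonal, and the state space is connected. Hence the chain is Lebesgue irreducible and aperiodic. Proposition 5.3 and (R4) give convergence and stability.

Put $\nu=N+b-1$ and suppose $B$ dominates $\mathcal W(N,\nu)$. Since $d$ is uniform, the compression of $B$ to $d^\perp$ dominates $\mathcal W(N-1,\nu)$. The matrix $C$ has the same compression, so by interlacing $\operatorname{diag}(\mu)$ also dominates $\mathcal W(N-1,\nu)$. It follows that $B_+$ dominates $XX^T$, where

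$$X=\begin{pmatrix}A^{1/2}&\xi\\0&\chi\end{pmatrix}$$

and $A\sim\mathcal W(N-1,\nu)$ is independent of $(\xi,\chi)$.

A matrix with law $\mathcal W(N,\nu)$ has such a leading block $A$, a last column beginning with $A^{1/2}\xi$, and an independent chi-square Schur complement with $\nu-N+1=b$ degrees of freedom [17, Theorem 3.2.10]. Thus $X^TX\sim\mathcal W(N,\nu)$, and domination persists. Start the chain from $\mathcal W(N,\nu)$ and let $k\to\infty$. •

In comparison with Theorem 4.2, feedback keeps the eigenvalues away from zero at least as well as adding $N-1$ terms to the sum defining $W_k$. For $b\ge3$ it follows that the average eigenvalue of $B_k^{-1}F$ has mean at most $b/(b-2)$ under the limit law, in every dimension.

**Theorem 5.5:** In the Gaussian model with $b\ge3$, the BFGS iterates converge to $x^*$ a.s. If $b\ge5$, there is $\eta^*$, depending only on $N$ and $b$, such that for $\eta\ge\eta^*$ and every $\gamma<1$,

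$$f(x_k)-f(x^*)=O(k^{-\gamma})\quad\text{a.s.}$$

**Proof:** Put $\ell_k=1/\|B_k\|$. By (2.1),

$$E\big[|e_{k+1}|^2\mid\mathcal F_k\big]\le(1-2\alpha_k\ell_k)|e_k|^2+c\,\alpha_k^2\|H_k\|^2(1+|e_k|^2). \tag{5.2}$$

Proposition 5.1 with $p=5/4$ gives $\sum(\alpha_k\|H_k\|)^{5/4}<\infty$ a.s., so the squares are also summable. By (R4), the averages of $\ell_k$ converge a.s. to $\bar\ell=\int\lambda_N^{-1}d\pi\in(0,\infty)$. Hence $\sum_{j<k}\alpha_j\ell_j\sim b\eta\bar\ell\log k$. By (R1), $|e_k|$ converges and $\sum\alpha_k\ell_k|e_k|^2<\infty$. Therefore $e_k\to0$.

Now let $b\ge5$, $\eta\ge\eta^*=1/(2b\bar\ell)$, and $0<\gamma<1$. Put $\theta=\gamma/(b\eta\bar\ell)<2$ and

$$\Gamma_k=\prod_{j<k}(1+\theta\alpha_j\ell_j)=k^{\gamma+o(1)} .$$

Since $E\|H_k\|^2$ is bounded, $\sum\Gamma_{k+1}\alpha_k^2\|H_k\|^2<\infty$ a.s. Multiply (5.2) by $\Gamma_{k+1}$ and use $(1+\theta t)(1-2t)\le1$ for $t\ge0$. By (R1), $\Gamma_k|e_k|^2$ converges. As $\gamma<1$ is arbitrary, the rate follows. •

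## 6. Extension to strongly convex functions

The Gaussian model allowed us to treat very small samples. If the Hessian sample is sufficiently accurate, neither normality nor a quadratic objective is needed.

**Theorem 6.1:** Let $f\in C^2(\mathbb R^N)$ satisfy $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$, and let $x^*$ be its minimizer. Assume that for all $k$:

(i) $E[g_k\mid\mathcal F_k]=\nabla f(x_k)$ and $E[|g_k|^2\mid\mathcal F_k]\le c_0(1+|x_k-x^*|^2)$, and the gradient noise is nondegenerate with modulus $\omega$;

(ii) $W_k$ is symmetric positive semidefinite and, conditionally on $\mathcal F_k$ and $g_k$,

$$E\big[\|W_k\|^4+(u^TW_ku)^{-4}\big]\le c_0\quad\text{for all unit }u,\qquad E\|W_k-\nabla^2f(x_k)\|^2\le\epsilon^2 .$$

There is $\epsilon_0>0$, depending only on $\mu$, $L$, $c_0$, and $\omega$, such that if $\epsilon\le\epsilon_0$ then the BFGS iterates converge to $x^*$ a.s.

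**Proof:** We may take $\epsilon=\epsilon_0$. Proposition 5.1 applies with $p=2$. Apply (R1) to $f(x_k)-f(x^*)$, using the quadratic upper bound on $f$. Almost surely $f(x_k)$ converges, $\{x_k\}$ is bounded, and

$$\sum\eta_k\nabla f(x_k)^TH_k\nabla f(x_k)<\infty. \tag{6.1}$$

It therefore suffices to prove that $\sum\eta_k/\|B_k\|=\infty$ a.s.

Fix an integer $K$ and consider the window $k\le j<Kk$. The martingale $\sum\eta_jH_j(g_j-\nabla f(x_j))$ converges a.s. The sum of $\eta_j\|H_j\|$ over the window has bounded mean. By (6.1) and the Cauchy–Schwarz inequality, the sum of $\eta_j|H_j\nabla f(x_j)|$ over the window tends to zero in probability. Hence so does $\max_j|x_j-x_k|$. Put $F=\nabla^2f(x_k)$. With probability tending to one, $\|\nabla^2f(x_j)-F\|\le\epsilon$ throughout the window.

On the window use coordinates in which $F=I$. This changes the constants and $\omega$ in a way controlled by $\mu$ and $L$. Let $\psi(B)=\operatorname{tr}B-\log\det B\ge0$, and let $\theta$ be the angle between $s$ and $d$, so that $\cos^2\theta=q/\tau$. By (2.2) and (2.4),

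$$\psi(B_+)-\psi(B)=n-(\tau-1-\log q)\le n-\sin^2\theta,\qquad n=|z|^2-1-\log\chi^2. \tag{6.2}$$

The variable $n$ has bounded conditional second moment, and $|n|\le c\|W-I\|$ when $\|W-I\|\le\frac12$. Splitting at $\|W-I\|=\sqrt\epsilon$ gives $E[n_j\mid\mathcal F_j]\le c\sqrt\epsilon$ whenever the above bound on $\nabla^2f(x_j)-F$ holds.

By nondegeneracy there is $\delta>0$ such that $|u_1^Td|$ and $|u_N^Td|$ both exceed $\delta$ with conditional probability at least $\frac12$. Call an index *bad* if $\lambda_N/\lambda_1\ge2/\delta^2$. At a bad index this event gives $|u_N^Ts|\le\delta/2$, and so

$$\sin\theta\ge|u_N^Td|-|u_N^Ts|\ge\delta/2 .$$

Thus $E[\sin^2\theta_j\mid\mathcal F_j]\ge\delta^2/8$ at bad indices.

Sum (6.2) and apply the weak law for martingale differences. Up to a term that is $o(k)$ in probability,

$$\tfrac18\delta^2\cdot\#\{\text{bad indices in the window}\}\le\psi(B_k)+c\sqrt\epsilon\,(K-1)k .$$

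The trace increases by at most $c\|W_j\|$ at step $j$, and $H_k$ is bounded in probability. So $\psi(B_k)\le ck$ with probability tending to one, where $c$ does not depend on $K$. Choose $\epsilon_0$ small and then $K$ large. With probability tending to one, at most half of the indices in the window are bad.

Finally, $\lambda_1(B_j)\le c\|W_{j-1}\|$. With probability tending to one this is below a fixed constant for three quarters of the indices. So $\|B_j\|$ is below a fixed constant for a quarter of them. The sum of $\eta_j/\|B_j\|$ over the window is then at least a positive constant. Hence the series diverges a.s. •

For $b\ge9$ the Gaussian model satisfies (i) and (ii) with $c_0$ and $\omega$ independent of $b$, and with $\epsilon=O(b^{-1/2})$. The next section thus shows that for $N\ge3$ no positive $\epsilon_0$ exists for DFP.

## 7. Failure of DFP with feedback

In this section the model is Gaussian, the update is DFP, $N\ge3$, and $b\ge25\sqrt N$.

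Let $v$ be a unit vector in $\operatorname{span}(u_1,u_2)$ orthogonal to $s$. Put

$$\beta=v^Tz,\qquad m'=(v-\beta s/\chi)^TB(v-\beta s/\chi).$$

By (2.3), the compression of $B_+$ to $\operatorname{span}(s,v)$ is

$$\begin{pmatrix}\chi^2&\chi\beta\\ \chi\beta&m'+\beta^2\end{pmatrix}. \tag{7.1}$$

Its eigenvalues bound $\lambda_1^+$ and $\lambda_2^+$ from above. In the Appendix we deduce the following from this.

**Proposition 7.1:** Let $\rho=1+\lambda_2+\lambda_1\lambda_2$. There is $c=c(N,b)$ such that

$$\sum_{k<K}E\rho_k\le c\big(K+\lambda_2(B_0)^2\big)\quad\text{for all }K\ge1 .$$

Moreover $\lambda_2(B_k)=O(k^{3/4})$ a.s.

In the eigenbasis of $B$ we have $|Hd|^2\ge|d_1d_2|/(\lambda_1\lambda_2)$, and $E|d_1d_2|^{-3/4}<\infty$. Thus (2.4) gives

$$E\big[|Bs|^{3/2}\mid B\big]\le c\rho. \tag{7.2}$$

We now show that all the other eigenvalues escape.

**Proposition 7.2:** Almost surely $\liminf\lambda_3(B_k)/k>0$.

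**Proof:** Put $n=N-2$. Let the columns of $U$ be an orthonormal basis of $\operatorname{span}(u_3,\dots,u_N)$, and set

$$M=U^TBU,\qquad \sigma=U^Ts,\qquad Y=(I-ss^T)U(I-\sigma\sigma^T)^{-1/2},\qquad \zeta=Y^Tz .$$

The vectors $s$, $v$, and the columns of $Y$ form an orthonormal basis. Given the past and $d$, the variables $\chi$, $\beta$, $\zeta$ are therefore independent, and $\beta$, $\zeta$ are standard normal. Since $|\sigma|\le\min(1,|Bs|/\lambda_3)$, (7.2) yields

$$E\big[|\sigma|^2\mid B\big]\le c\rho\,\lambda_3^{-3/2}. \tag{7.3}$$

From $B\succeq UMU^T$ and (2.3),

$$Y^TB_+Y\succeq R^TMR+\zeta\zeta^T,\qquad R=U^TVY=(I-\sigma\sigma^T)^{1/2}-\sigma\zeta^T/\chi .$$

By interlacing, the eigenvalues of $Y^TB_+Y$ are at most $\lambda_3^+,\dots,\lambda_N^+$. We may therefore choose the next basis $U_+$ so that $M_+\succeq Y^TB_+Y$. With $G_k=R_0\cdots R_{k-1}$ and $T_{j,k}=R_{j+1}\cdots R_{k-1}$, this gives

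$$M_k\succeq G_k^TM_0G_k+\sum_{j<k}T_{j,k}^T\zeta_j\zeta_j^TT_{j,k}. \tag{7.4}$$

*Escape from a favorable state.* Suppose $\lambda_2(B_0)\le A$ and $\lambda_3(B_0)\ge\Lambda\ge1$. We claim that the event in the proposition has probability at least $\frac12$ if $\Lambda$ is large in terms of $A$.

Put $\epsilon=1/(6\sqrt N)$. If $\|G_j-I\|\le\epsilon$ for all $j\le k$, then $\|T_{j,k}-I\|\le3\epsilon$. Using $(x+y)^2\ge\frac12x^2-y^2$ in (7.4), we obtain

$$M_k\succeq\frac\Lambda2I+\sum_{j<k}\Big(\frac12\zeta_j\zeta_j^T-\frac{|\zeta_j|^2}{4N}I\Big). \tag{7.5}$$

The summands are i.i.d. with mean at least $I/4$. For large $\Lambda$, the strong law gives an event of probability at least $\frac34$ on which the right side is at least $\frac18(\Lambda+k)I$ for all $k$.

Let $T$ be the first $k$ at which $\lambda_3(B_k)<(\Lambda+k)/8$ or $\|G_k-I\|>\epsilon$. For $k<T$, the increment $G_k(R_k-I)$ is the sum of a term of norm at most $2|\sigma_k|^2$ and the martingale difference $-G_k\sigma_k\zeta_k^T/\chi_k$. The Markov and Doob inequalities, (7.3), and summation by parts in Proposition 7.1 give

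$$P\Big(\sup_{k\le T}\|G_k-I\|>\epsilon\Big)\le cE\sum_{k<T}|\sigma_k|^2\le c\sum_k\frac{E\rho_k}{(\Lambda+k)^{3/2}}\le\frac{c(1+A^2)}{\sqrt\Lambda}.$$

For large $\Lambda$ this is at most $\frac14$. Outside the two exceptional events, (7.5) forces $T=\infty$. This proves the claim.

*Reaching a favorable state.* Suppose only that $\lambda_2(B_0)\le A$. Given $K$ and $0<\delta<1$, require for $k=0,\dots,n-1$ that:

- $d_k$ makes an angle at most $\delta$ with $u_1(B_k)$;
- $1\le\chi_k\le2$ and $|\beta_k|\le1$;
- $\zeta_k$ is within distance one of $K$ times the $(k+1)$-st coordinate vector.

This event has a positive probability that does not depend on $B_0$. On it $|\sigma|\le\delta$ and $q\le2\lambda_1$. The trace of (7.1) then gives $\lambda_2^+\le6\lambda_2+5$, so $\lambda_2(B_n)\le6^n(A+1)$ whatever $K$ and $\delta$ are. Taking $K$ large and then $\delta$ small in (7.4) makes $\lambda_3(B_n)$ as large as we please.

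It follows that the conditional probability of escape, given $\mathcal F_k$, is at least some $p(A)>0$ whenever $\lambda_2(B_k)\le A$. By Proposition 7.1 and Fatou's lemma, $\liminf\lambda_2(B_k)<\infty$ a.s. Lévy's zero-one law completes the proof. •

**Proposition 7.3:** Let $Q_k=U_kU_k^T$. Almost surely there is an orthogonal projection $Q$ of rank $N-2$ such that $\|Q_k-Q\|=O(k^{-1/8})$ and $Qs_k\to0$.

**Proof:** Put $\Delta=B_+-B$. By (2.3), $\|\Delta\|\le|z|^2+3|Bs|\,|z|^2/\chi^2$. Hence $E[\|\Delta\|^{3/2}\mid B]\le c\rho$ by (7.2).

The matrix $X=(I-Q_+)U$ satisfies $\|X\|=\|Q_+-Q_k\|\le1$ and $XM=B_+X-(I-Q_+)\Delta U$. Since $\lambda_2^+\le\lambda_2+\|\Delta\|$, we get

$$(\lambda_3-\lambda_2)\|X\|\le2\|\Delta\| .$$

Let $\delta_k=E[\|Q_{k+1}-Q_k\|^2\mid\mathcal F_k]$. Propositions 7.1 and 7.2 show that a.s. $\delta_k=O(\rho_kk^{-3/2})$, and hence that $\sum k^{1/4}\delta_k<\infty$.

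The reflection $2Q_k-I$ commutes with $B_k$, so conjugation by it preserves the conditional law of $Q_{k+1}$. Thus $E[Q_{k+1}-Q_k\mid\mathcal F_k]$ is block diagonal with respect to $Q_k$. The diagonal blocks of $Q_{k+1}-Q_k$ have norm at most $\|Q_{k+1}-Q_k\|^2$, so this conditional mean has norm at most $\delta_k$.

The series $\sum k^{1/8}(Q_{k+1}-Q_k)$ therefore has summable conditional means and variances, and converges a.s. Summation by parts gives the limit $Q$ and the rate. Finally, (7.3) gives $\sum|\sigma_k|^2<\infty$ a.s., so $Qs_k\to0$. •

**Theorem 7.4:** In the Gaussian model with steps (1.2), let $N\ge3$ and $b\ge25\sqrt N$. For every $x_0$, $B_0$, and $\eta$, the following hold almost surely for DFP:

(i) exactly $N-2$ eigenvalues of $B_k$ grow at least linearly in $k$;

(ii) the step directions converge to a two-dimensional subspace;

(iii) $x_k$ does not converge to $x^*$.

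**Proof:** Parts (i) and (ii) follow from Propositions 7.1–7.3. For (iii) we first bound $H_k$. Put $w=(u_1^Tz)^2/|z|^2$. By (2.3),

$$\operatorname{tr}H_+\le(1-w/N)\operatorname{tr}H+\chi^{-2}.$$

By Proposition 3.1 the conditional mean of $w$ is at least $1/(N+b-1)$. Minkowski's inequality now gives $\sup_kE\|H_k\|^2<\infty$. Since $\|QH_k\|\le\|Q-Q_k\|\,\|H_k\|+1/\lambda_3(B_k)$, it follows that a.s.

$$\sum\alpha_k^2\|H_k\|^2<\infty,\qquad\sum\alpha_k\|QH_k\|\,|a_k|^2<\infty. \tag{7.6}$$

Define $\Phi_{j,j}=I$ and $\Phi_{k+1,j}=(I-\alpha_kH_ka_ka_k^T)\Phi_{k,j}$. For a suitable $c$,

$$\|\Phi_{k,j}\|_F^2\prod_{j\le i<k}(1+c\alpha_i^2\|H_i\|^2)^{-1}$$

is a nonnegative supermartingale in $k$ with initial value $N$. Hence the variables $K_j=\sup_k\|\Phi_{k,j}\|$ are bounded in probability. By (7.6),

$$\sup_k\|Q\Phi_{k,j}-Q\|\le K_j\sum_{i\ge j}\alpha_i\|QH_i\|\,|a_i|^2\to0$$

in probability as $j\to\infty$. So a.s. there is $j$ with $\|\Phi_{k,j}\|\ge\frac12$ for all $k\ge j$. Every factor is a.s. invertible, so a.s. $\Phi_{k,N}\not\to0$.

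Condition on all the data except $\varepsilon_0,\dots,\varepsilon_{N-1}$. By (2.1), the values of $e_N$ for which $e_k\to0$ lie in a proper affine subspace. The coefficient of $\varepsilon_j$ in $e_N$ is $\alpha_jH_ja_j$ plus a combination of the $H_ia_i$ with $j<i<N$. The vectors $H_ja_j$, $j<N$, are a.s. linearly independent. Thus $e_N$ has a conditional density, and a.s. avoids that subspace. •

## 8. Final comments

The mechanism behind the results can be described informally. Along independent steps, BFGS fails through eigenvalues that are too small and DFP through eigenvalues that are too large, at the same sample size. Feedback turns the step toward the eigenvectors with small eigenvalues, which is where BFGS needs information. BFGS can still reduce a large eigenvalue $\lambda$, because it subtracts $\tau dd^T$ along the gradient. DFP typically reduces it by an amount of order $1/\lambda$, while noise adds a fixed positive amount on average at every step.

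Convergence of the steps to a subspace is a hypothesis in [1]. In Theorem 7.4 it is produced by the update itself.

Theorem 7.4 does not estimate when the collapse begins, and for large $b$ with $B_0$ near $F$ we expect a very long delay. It does not cover $N=2$ or $b<25\sqrt N$. For BFGS, convergence of the iterates when $b\le2$ remains open, as does the case in which one small sample supplies both $g_k$ and $W_k$. It would also be of interest to find the stability boundary under feedback for the other members of the restricted Broyden class.

## References

[1] Boggs, P. and Tolle, J., "Convergence properties of a class of rank-two updates", NISTIR 4554, National Institute of Standards and Technology, 1991.

[2] Ge, R. and Powell, M., "The convergence of variable metric matrices in unconstrained optimization", *Mathematical Programming*, vol. 27, pp. 123–143, 1983.

[3] Conn, A., Gould, N., and Toint, Ph., "Convergence of quasi-Newton matrices generated by the symmetric rank one update", *Mathematical Programming*, vol. 50, pp. 177–195, 1991.

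[4] Gower, R. and Richtárik, P., "Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms", *SIAM J. Matrix Anal. Appl.*, vol. 38, pp. 1380–1409, 2017.

[5] Powell, M., "How bad are the BFGS and DFP methods when the objective function is quadratic?", *Mathematical Programming*, vol. 34, pp. 34–47, 1986.

[6] Byrd, R., Nocedal, J., and Yuan, Y., "Global convergence of a class of quasi-Newton methods on convex problems", *SIAM J. Numer. Anal.*, vol. 24, pp. 1171–1190, 1987.

[7] Byrd, R. and Nocedal, J., "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization", *SIAM J. Numer. Anal.*, vol. 26, pp. 727–739, 1989.

[8] Rodomanov, A. and Nesterov, Yu., "New results on superlinear convergence of classical quasi-Newton methods", *J. Optim. Theory Appl.*, vol. 188, pp. 744–769, 2021.

[9] Liu, B., Wang, Z., Wen, Z., Zhang, L., and Yuan, Y., "On the nonconvergence of the DFP method", arXiv:2608.21708, 2026.

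[10] Schraudolph, N., Yu, J., and Günter, S., "A stochastic quasi-Newton method for online convex optimization", *Proc. AISTATS*, 2007.

[11] Byrd, R., Hansen, S., Nocedal, J., and Singer, Y., "A stochastic quasi-Newton method for large-scale optimization", *SIAM J. Optim.*, vol. 26, pp. 1008–1031, 2016.

[12] Sunehag, P., Trumpf, J., Vishwanathan, S., and Schraudolph, N., "Variable metric stochastic approximation theory", *Proc. AISTATS*, 2009.

[13] Mokhtari, A. and Ribeiro, A., "RES: Regularized stochastic BFGS algorithm", *IEEE Trans. Signal Process.*, vol. 62, pp. 6089–6104, 2014.

[14] Curtis, F., "A self-correcting variable-metric algorithm for stochastic optimization", *Proc. ICML*, 2016.

[15] Gower, R., Goldfarb, D., and Richtárik, P., "Stochastic block BFGS: squeezing more curvature out of data", *Proc. ICML*, 2016.

[16] Xie, Y., Byrd, R., and Nocedal, J., "Analysis of the BFGS method with errors", *SIAM J. Optim.*, vol. 30, pp. 182–209, 2020.

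[17] Muirhead, R., *Aspects of Multivariate Statistical Theory*, Wiley, New York, 1982.

[18] Robbins, H. and Siegmund, D., "A convergence theorem for non negative almost supermartingales and some applications", in *Optimizing Methods in Statistics*, Academic Press, pp. 233–257, 1971.

[19] Bougerol, P. and Picard, N., "Strict stationarity of generalized autoregressive processes", *Annals of Probability*, vol. 20, pp. 1714–1730, 1992.

[20] Meyn, S. and Tweedie, R., *Markov Chains and Stochastic Stability*, Springer, London, 1993.

[21] Tierney, L., "Markov chains for exploring posterior distributions", *Annals of Statistics*, vol. 22, pp. 1701–1728, 1994.

## Appendix

**Proof of Proposition 5.2:** Since $\operatorname{tr}B_+=\operatorname{tr}B-\tau+|z|^2$, we have $\langle\tau\rangle\le N+b-1$.

Let $j=\min(3,N)$, let $P$ be the projection onto $\operatorname{span}(u_1,\dots,u_j)$, and put

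$$S(B)=\lambda_1+\dots+\lambda_j,\qquad\kappa=|Pd|^2,\qquad\tau'=\frac{\kappa}{d^TPHPd}.$$

Given $B$, the variables $\kappa$ and $\tau'$ are independent. The law of $\kappa$ is fixed and $E\kappa^{-1}<\infty$. Also

$$\tau'\le\tau\le\tau'/\kappa,\qquad\tau'\le S(B). \tag{A.1}$$

If $\lambda_1\ge\epsilon$ and $S(B)>A$, then $\tau'\ge[(1-w^2)/\epsilon+3/A]^{-1}$, where $w$ is a coordinate of a uniform unit vector in $\mathbb R^j$. Since $j\le3$, we have $E(1-w^2)^{-1}=\infty$. The mean of this lower bound thus tends to infinity with $A$. The bound on $\langle\tau\rangle$ and Proposition 5.1 now give

$$\langle1_{S(B)>A}\rangle\to0\quad\text{as }A\to\infty. \tag{A.2}$$

The function $S$ is the least trace of a $j$-dimensional compression. Hence $S(C)\le S(B)-\tau'\kappa$ and $S(B_+)\le S(C)+|z|^2$. For $\varphi=\max(S-A,0)$, these inequalities and (A.1) imply

$$\varphi(B_+)\le\varphi(B)-\tfrac12\tau'\kappa\,1_{S(B)>2A}+|z|^2\,1_{S(B)+|z|^2>A}.$$

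The law of $|z|^2$ is fixed. Averaging and using (A.2), we find $\langle\tau'\kappa\,1_{S(B)>2A}\rangle\to0$. By (A.1) and independence, $E[\tau\mid B]\le cE[\tau'\kappa\mid B]$. Therefore $\langle\tau1_{S(B)>2A}\rangle\to0$ as $A\to\infty$.

When $S(B)\le2A$ we have $\tau\le2A/\kappa$, which has a fixed integrable law. Let first $R$ and then $A$ tend to infinity. •

**Proof of Proposition 7.1:** Fix $B$ and use coordinates in its eigenbasis, so that

$$q=\frac{\sum a_i^2/\lambda_i}{\sum a_i^2/\lambda_i^2}.$$

Define $\vartheta$ by $\tan\vartheta=\lambda_1a_2/(\lambda_2a_1)$. Since $a_2/a_1$ is Cauchy, $E\sin^2\vartheta=\lambda_1/(\lambda_1+\lambda_2)$. Put $Z=\lambda_1^2+\lambda_2^2$ and

$$m=v^TBv=\lambda_1\sin^2\vartheta+\lambda_2\cos^2\vartheta,\qquad q'=\lambda_1\cos^2\vartheta+\lambda_2\sin^2\vartheta .$$

By convexity,

$$Em^2\le Z-\lambda_1\lambda_2,\qquad Eq'^2\le\lambda_1\lambda_2 .$$

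Let $A_j^2=\sum_{i>j}a_i^2$ and $D_j^2=\sum_{i>j}a_i^2/\lambda_i^2$. By the Cauchy–Schwarz inequality,

$$q\le\lambda_1+\frac{A_1D_1}{a_1^2/\lambda_1^2+D_1^2},\qquad q\le q'+\frac{A_2D_2}{a_1^2/\lambda_1^2+a_2^2/\lambda_2^2+D_2^2}.$$

Bound the normal densities by their maxima. The mean of the first fraction over $a_1$ is at most $\sqrt{\pi/2}\,\lambda_1A_1$. The mean square of the second over $(a_1,a_2)$ is at most $\lambda_1\lambda_2A_2^2/2$. Hence

$$Eq\le\tfrac53\sqrt N\,\lambda_1,\qquad Eq^2\le N\lambda_1\lambda_2 .$$

From (7.1), $Z_+\le m'^2+2m'\beta^2+(\chi^2+\beta^2)^2$. Since $(v^TBs)^2\le mq$, integration over $\beta$ and $\chi$ gives

$$E[m'^2\mid s]\le m^2+\frac{6mq}{b-2}+\frac{3q^2}{(b-2)(b-4)},\qquad E[m'\beta^2\mid s]=m+\frac{3q}{b-2}.$$

Our assumptions imply $b\ge44$ and $\sqrt N/(b-4)\le0.044$. Using $m\le\lambda_2$, we obtain

$$EZ_+\le Z-\tfrac12\lambda_1\lambda_2+3\lambda_2+c. \tag{A.3}$$

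It remains to control the term $3\lambda_2$. The matrix $(B_+-\lambda_1^+I)(B_+-\lambda_2^+I)$ is positive semidefinite. Evaluating its quadratic form at $s$, and using $B_+s=\chi z$, gives

$$\lambda_2^+\le|z|^2+\lambda_1^+\lambda_2^+/\chi^2 .$$

Use this bound when $\chi^2\ge16$, and otherwise use $\lambda_2^+\le m'+\chi^2+\beta^2$. Since $P(\chi^2<16)\le16/(b-2)$, the second case contributes at most

$$\frac{16\lambda_2+Eq}{b-2}+17\le\frac{\lambda_2}2+17$$

to the mean. Thus

$$E\lambda_2^+\le\tfrac12\lambda_2+\tfrac1{16}E\lambda_1^+\lambda_2^++c. \tag{A.4}$$

Let $\Sigma_1$ and $\Sigma_2$ be the sums over $k<K$ of $E\lambda_2(B_k)$ and $E[\lambda_1(B_k)\lambda_2(B_k)]$. They are finite by (A.3). Summing (A.4) and (A.3) gives

$$\Sigma_1\le2\lambda_2(B_0)+\tfrac18\Sigma_2+cK,\qquad\tfrac12\Sigma_2\le2\lambda_2(B_0)^2+3\Sigma_1+cK .$$

Since $\frac38<\frac12$, both sums are at most $c(K+\lambda_2(B_0)^2)$. This is the first assertion.

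In particular $\sum\rho_k(k+1)^{-3/2}<\infty$ a.s. By (A.3) and (R1), $Z_k/(k+1)^{3/2}$ converges a.s., which gives $\lambda_2(B_k)=O(k^{3/4})$. •
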